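# Short Proofs for the Dynamic Pricing of Inventories over Finite Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm has $n$ items to sell by time $t$. Demand is Poisson with a rate that depends only on the current price, and the revenue rate is concave in the demand rate, with least maximizer $\lambda^*$. Gallego and van Ryzin (1994) proved that one fixed price earns at least the fraction $1-1/(2\sqrt m)$ of the optimal dynamic revenue, where $m=\min\{n,\lambda^*t\}$. We derive this theorem from Jensen's inequality and a one-line identity, which shows that the relative loss is at most the probability that demand at the fixed price exactly equals the stock. The original guarantee, its known sharp form, and optimality for short horizons all follow by bounding this one probability. We also give a short proof of their structural theorem that uses no second derivatives. Strict monotonicity of the optimal price is proved for differentiable revenue rates, and an example shows that it can fail otherwise.

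*(Dynamic Pricing; Inventory; Fixed-price Heuristics; Intensity Control; Poisson Demand)*

## 1. Introduction and Motivation

A retailer with a season's stock, or an airline with the seats on one flight, must decide how closely prices should follow sales. Gallego and van Ryzin (1994), henceforth GvR, answered this question for a known, stationary demand curve with a concave revenue rate. The optimal price responds to every sale and to the passage of time, yet a single well-chosen price does almost as well. We take this fixed-price guarantee (their Theorem 3, which rests on their Theorem 2) as their main theorem.

Our proof rests on the following observation. Suppose the demand $Q$ at the fixed price is Poisson with mean $m\le n$. Then expected sales are

$$E\min\{Q,n\}=m\,P\{Q<n\}+n\,P\{Q>n\}\ \ge\ m\,P\{Q\ne n\}.$$

No policy earns more than the revenue from $m$ sales at that price. The relative loss is therefore at most $P\{Q=n\}$. The argument uses no duality, no moment inequality, no reduction to a worst case, and no separate analysis of scarce and ample stock.

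### 1.1. Literature Review

GvR bound the optimal revenue by Lagrangian duality for a deterministic control problem. They then estimate lost sales, in two cases, with a mean–variance inequality from Gallego (1992). In a remark they compute lost sales exactly when $m=n$ and apply Stirling's formula. That remark is the closest precursor of our proof. Our point is that the same computation handles every $m\le n$ and so can replace the rest of the analysis.

Using Jensen's inequality in place of duality is now standard; see Babaioff et al. (2015) and Dütting et al. (2016). We keep that step and do not shorten it.

The sharp constant $1-n^ne^{-n}/n!$ is also known. For related models with discrete arrivals, see Yan (2011), Dütting et al. (2016), Ma et al. (2021), and Arnosti and Ma (2022). Dütting et al., for example, use Bernstein polynomials to prove that the performance ratio is monotone in the sale probability, and then evaluate the extreme case. For Poisson arrivals, Şen (2013) gives a guarantee that starts at $1-1/e$ and improves with the stock, and Chen et al. (2019) obtain $1-1/e$ with strategic customers.

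The shortest earlier route we know to GvR's constant combines Jensen's inequality with the estimate $E(Q-n)^+\le E(Q-m)^+=\frac12E|Q-m|\le\frac12\sqrt m$. That route is already brief, and our saving in length over it is small. The simplification is that a single identity does the work of both this estimate and the additional argument needed for the sharp constant. The identity is a form of the classical Poisson loss formula, and we claim no priority for it.

The saving is larger for GvR's structural result, their Theorem 1. A weaker version goes back to Kincaid and Darling (1963), and Zhao and Zheng (2000) treat time-varying demand. GvR's proof differentiates the optimal intensity and follows its intervals of monotonicity. We retain their induction on the stock and use the familiar formulation in terms of marginal values (see Gallego and Topaloglu 2019). The induction step then reduces to a classical device from differential inequalities: examining a function at its minimum.

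### 1.2. Overview and Outline

In §2 we formulate the model and state the structural theorem, whose proof is in the appendix. In §3 we prove the upper bound and the fixed-price guarantee; that section does not use the structural theorem. Conclusions are in §4. Theorems 1–3 are numbered as in GvR, and none of their results is assumed.

## 2. Assumptions, Formulation and Preliminary Results

### 2.1. Modeling Assumptions

The available demand rates form an interval $\Lambda$ with left endpoint $0\in\Lambda$. A positive rate $\lambda$ is induced by the price $p(\lambda)$, which is strictly decreasing in $\lambda$. Prices range from zero up to a null price, possibly infinite, which induces the rate $0$. The revenue rate is $r(\lambda)=\lambda p(\lambda)$, with $r(0)=0$.

As in GvR, demand is *regular*: $r$ is continuous, bounded and concave, and has a finite least maximizer $\lambda^*$. We use two consequences. First, $r$ is nondecreasing on $[0,\lambda^*]$. Second, $\lambda^*$ is interior to $\Lambda$, because the zero rate and the zero price both earn nothing. Unsold items have no value.

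### 2.2. Formulation

The firm starts with an integer stock $n\ge1$ and a horizon $t>0$. Let $N_s$ be the number of sales by time $s$. A policy $u$ chooses a predictable (non-anticipating) intensity $\lambda_s\in\Lambda$, which must be zero once the stock is gone. Thus $N_t\le n$.

To say that $N$ has intensity $\lambda_s$ means that

$$E\int_0^t C_s\,dN_s=E\int_0^t C_s\lambda_s\,ds \tag{1}$$

for every nonnegative predictable process $C$ (Brémaud 1981, Chapter II). Taking $C_s$ to be the price, and then $C_s=1$, gives the expected revenue and the stock constraint:

$$J_u(n,t)=E\int_0^t r(\lambda_s)\,ds,\qquad E\int_0^t\lambda_s\,ds\le n. \tag{2}$$

Let $J^*(n,t)=\sup_uJ_u(n,t)$, with $J^*(0,t)=J^*(n,0)=0$.

### 2.3. Structural Results

**THEOREM 1.** *For regular demand, $J^*(n,t)$ is strictly increasing and strictly concave in $n$ for each $t>0$, and in $t$ for each $n\ge1$. There is an optimal feedback intensity $\lambda^*(n,t)\in(0,\lambda^*]$ that is nondecreasing in $n$ and nonincreasing in $t$. If $r$ is differentiable in the interior of $\Lambda$, these two monotonicities are strict. The optimal price moves in the opposite direction to the intensity.*

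GvR state strict monotonicity without a differentiability hypothesis, but their proof uses both $r'$ and $r''$. The remark at the end of the appendix shows that regularity alone is not enough.

## 3. Bounds and Heuristics

Set

$$m=\min\{n,\lambda^*t\},\qquad \lambda^D=m/t,\qquad p^D=p(\lambda^D).$$

### 3.1. An Upper Bound

**THEOREM 2.** *For regular demand, $J^*(n,t)\le t\,r(\lambda^D)=p^Dm$.*

**PROOF.** For any policy, the mean intensity $\bar\lambda=t^{-1}E\int_0^t\lambda_s\,ds$ is at most $n/t$ by (2). Hence

$$J_u(n,t)\le t\,r(\bar\lambda)\le t\,r(\min\{\bar\lambda,\lambda^*\})\le t\,r(\lambda^D).$$

The first step is Jensen's inequality, averaging over both time and outcomes. The other two hold because $r$ is maximal at $\lambda^*$ and nondecreasing on $[0,\lambda^*]$. ∎

The same inequalities apply to any deterministic rate path with total sales at most $n$, and the constant path $\lambda^D$ attains the bound. So $p^Dm$ is the value that GvR call $J^D(n,t)$.

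### 3.2. The Fixed-price Guarantee

The fixed-price heuristic charges $p^D$ until the stock or the time runs out. Let $J^{FP}$ be its expected revenue, and let $J^{OFP}$ be the supremum of expected revenue over all fixed prices.

**THEOREM 3.** *Let demand be regular, $n\ge1$ and $t>0$, and let $Q$ be Poisson with mean $m=\min\{n,\lambda^*t\}$. Then*

$$\frac{J^{OFP}(n,t)}{J^*(n,t)}\ \ge\ \frac{J^{FP}(n,t)}{J^*(n,t)}\ \ge\ 1-P\{Q=n\}\ \ge\ 1-\frac{n^ne^{-n}}{n!}\ \ge\ 1-\frac1{2\sqrt{\min\{n,\lambda^*t\}}}.$$

**PROOF.** The first inequality holds by definition. Demand at the price $p^D$ is distributed as $Q$. Since $kP\{Q=k\}=mP\{Q=k-1\}$, we have $\sum_{k=1}^nkP\{Q=k\}=mP\{Q<n\}$. Therefore, by $n\ge m$ and Theorem 2,

$$J^{FP}=p^DE\min\{Q,n\}=p^D\big(mP\{Q<n\}+nP\{Q>n\}\big)\ \ge\ p^Dm\,P\{Q\ne n\}\ \ge\ J^*P\{Q\ne n\}. \tag{3}$$

Finally, $x^ne^{-x}$ is largest at $x=n$, and Stirling's inequality states that $n!\ge\sqrt{2\pi n}\,n^ne^{-n}$ for all $n\ge1$ (Robbins 1955). So

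$$P\{Q=n\}=\frac{m^ne^{-m}}{n!}\le\frac{n^ne^{-n}}{n!}\le\frac1{\sqrt{2\pi n}}\le\frac1{2\sqrt m}.\qquad∎$$

The heuristic is thus asymptotically optimal as $n\to\infty$, uniformly over horizons and regular demand functions. Since $P\{Q=n\}\le EQ\le\lambda^*t$, it is also asymptotically optimal as $t\to0$ for any given regular demand function. This is GvR's Theorem 4, which they state without proof.

**REMARK 1.** Stirling's inequality is not needed for GvR's constant. The Poisson recursion used above and the Cauchy–Schwarz inequality give

$$mP\{Q=n\}=E\big[(Q-m)\mathbf 1\{Q>n\}\big]=\operatorname{Cov}\big(Q,\mathbf 1\{Q>n\}\big)\le\tfrac12\sqrt m,$$

because an indicator has standard deviation at most $\frac12$.

**REMARK 2.** For this heuristic, $1-n^ne^{-n}/n!$ is the best guarantee that depends only on $n$. Take $t=1$ and $p(\lambda)=1-\varepsilon\lambda$, and let $\varepsilon\to0$. Eventually $m=n$, and the identity in (3) gives $J^{FP}\to n(1-n^ne^{-n}/n!)$. Meanwhile $J^*\to n$: prices never exceed $1$, and the fixed rate $\varepsilon^{-1/2}$ sells out with probability tending to one at a price tending to one.

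### 3.3. Numerical Example

Table 1 compares the guarantees for $\lambda^*t=10$. The last column is the actual ratio for exponential demand, as reported in Table 1 of GvR. The bound $1-P\{Q=n\}$ reflects the improvement that comes with ample stock, whereas the square-root bound stops improving at $n=\lambda^*t$.

**Table 1. Guarantees for the Fixed-price Heuristic**

| $n$ | $1-1/(2\sqrt m)$ | $1-P\{Q=n\}$ | $J^{FP}/J^*$ |
|---|---|---|---|
| 1 | 0.500 | 0.632 | 0.871 |
| 5 | 0.776 | 0.825 | 0.956 |
| 10 | 0.842 | 0.875 | 0.925 |
| 15 | 0.842 | 0.965 | 0.995 |
| 20 | 0.842 | 0.998 | 1.000 |

## 4. Conclusions

In the basic model with regular demand, the case for a fixed price rests on two facts. Concavity limits every policy to the revenue from $m$ sales at the price $p^D$. The Poisson recursion shows that charging $p^D$ loses at most the fraction $P\{Q=n\}$ of that amount. The structure of the optimal policy comes from a separate, equally elementary comparison of successive marginal values. We have not treated GvR's extensions to discrete prices, compound demand or overbooking, and it would be interesting to know which of them admit an identity like (3).

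## Appendix

**PROOF OF THEOREM 1.** We solve the optimality equations, establish the shape of the solution, and then verify that it equals $J^*$. For real $z$, define

$$H(z)=\max_{0\le\lambda\le\lambda^*}\{r(\lambda)-\lambda z\}.$$

This function has three immediate properties.

- **(a)** $H$ is nonnegative, nonincreasing and Lipschitz, and $H(0)>0$.
- **(b)** If $z<z'$ and $H(z')>0$, then $H(z)>H(z')$, because any maximizer at $z'$ is positive.
- **(c)** If $z\ge0$, the maximum is also a maximum over all of $\Lambda$, because no rate above $\lambda^*$ does better than $\lambda^*$.

Put $V_0=0$. For $n=1,2,\dots$ in turn, the Picard–Lindelöf theorem gives a unique continuously differentiable solution on $[0,\infty)$ of

$$V_n'=H(\Delta_n),\qquad \Delta_n=V_n-V_{n-1},\qquad V_n(0)=0.$$

*Shape.* We claim that for all $n\ge1$ and $t>0$,

$$\Delta_n'(t)>0\qquad\text{and}\qquad\Delta_{n+1}(t)<\Delta_n(t). \tag{4}$$

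For $n=1$ we have $\Delta_1'=H(\Delta_1)\ge0$. If this vanished somewhere, uniqueness would force $\Delta_1$ to be constant, contrary to $H(0)>0$. So $\Delta_1'>0$.

Now suppose $\Delta_n'>0$ on $(0,\infty)$, and let $g=\Delta_n-\Delta_{n+1}$. Then $g(0)=0$ and

$$g'=\Delta_n'+H(\Delta_n)-H(\Delta_{n+1}).$$

By (a), $g'(s)>0$ at every $s>0$ where $g(s)\le0$. If $g(t)\le0$ for some $t>0$, then $g$ attains its minimum over $[0,t]$ at some $s>0$. There $g(s)\le0$ and $g'(s)\le0$, a contradiction. Hence $\Delta_{n+1}<\Delta_n$ on $(0,\infty)$. Since $H(\Delta_n)=V_n'\ge\Delta_n'>0$, property (b) gives $\Delta_{n+1}'=H(\Delta_{n+1})-H(\Delta_n)>0$. This proves (4).

By (4), $\Delta_n(t)$ is positive and strictly decreasing in $n$ for $t>0$. Also, $V_n'=H(\Delta_n)$ is positive and, by (4) and (b), strictly decreasing in $t$. So $V$ is strictly increasing and strictly concave in each variable.

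Let $\lambda^*(n,t)$ be the least maximizer in $H(\Delta_n(t))$. It is positive because $H(\Delta_n(t))>0$. If $\lambda$ and $\lambda'$ are maximizers at $z<z'$, adding the two optimality inequalities gives $(\lambda-\lambda')(z'-z)\ge0$. Thus (4) makes $\lambda^*(n,t)$ nondecreasing in $n$ and nonincreasing in $t$.

By (c), $\lambda^*(n,t)$ is an interior maximizer over $\Lambda$. If $r$ is differentiable, it therefore satisfies $r'(\lambda^*(n,t))=\Delta_n(t)$. Distinct values of $\Delta$ then give distinct intensities, so both monotonicities are strict. The statement about prices follows because $p$ is strictly decreasing.

*Verification.* Fix a policy, let $X_s=n-N_{s-}$, and put $\Delta_0=0$. Along each path, $V_{n-N_s}(t-s)$ falls from $V_n(t)$ to $0$. It declines at rate $V'_{X_s}(t-s)$ between sales and drops by $\Delta_{X_s}(t-s)$ at a sale. Taking expectations and using (1),

$$V_n(t)=E\int_0^t\big[V'_{X_s}(t-s)+\lambda_s\Delta_{X_s}(t-s)\big]\,ds\ \ge\ E\int_0^t r(\lambda_s)\,ds=J_u(n,t).$$

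The inequality follows from (c) while there is stock, and both integrands vanish afterward. Equality holds for the bounded, measurable feedback rule $\lambda_s=\lambda^*(X_s,t-s)$, with $\lambda^*(0,\cdot)=0$. Hence $V_n(t)=J^*(n,t)$ and this rule is optimal. ∎

**REMARK 3.** Let $r(\lambda)=\min\{\lambda(3-\lambda),\,4-2\lambda\}$ on $\Lambda=[0,2]$. This demand is regular, with a kink at $\lambda^*=1$. For $0\le z\le1$, the only maximizer of $r(\lambda)-\lambda z$ is $\lambda=1$. For $t\le\frac12$ we have $\Delta_n(t)\le V_n(t)\le2t\le1$. By the verification argument, every optimal policy on such a horizon uses intensity $1$ at almost all times while stock remains. Strict monotonicity therefore fails.

## References

Arnosti, N. and W. Ma, "Tight Guarantees for Static Threshold Policies in the Prophet Secretary Problem," arXiv:2108.12893, version of 2022.

Babaioff, M., S. Dughmi, R. Kleinberg and A. Slivkins, "Dynamic Pricing with Limited Supply," *ACM Trans. Economics and Computation*, 3 (2015); arXiv:1108.4142.

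Brémaud, P., *Point Processes and Queues: Martingale Dynamics*, Springer, New York, 1981.

Chen, Y., V. F. Farias and N. Trichakis, "On the Efficacy of Static Prices for Revenue Management in the Face of Strategic Customers," *Management Sci.*, 65 (2019), 5535–5555.

Dütting, P., F. Fischer and M. Klimm, "Revenue Gaps for Static and Dynamic Posted Pricing of Homogeneous Goods," arXiv:1607.07105, 2016.

Gallego, G., "A Minmax Distribution Free Procedure for the (Q, R) Inventory Model," *Oper. Res. Letters*, 11 (1992), 55–60.

Gallego, G. and H. Topaloglu, *Revenue Management and Pricing Analytics*, Springer, New York, 2019.

Gallego, G. and G. van Ryzin, "Optimal Dynamic Pricing of Inventories with Stochastic Demand over Finite Horizons," *Management Sci.*, 40 (1994), 999–1020.

Kincaid, W. M. and D. A. Darling, "An Inventory Pricing Problem," *J. Math. Anal. Appl.*, 7 (1963), 183–208.

Ma, W., D. Simchi-Levi and J. Zhao, "Dynamic Pricing (and Assortment) under a Static Calendar," *Management Sci.*, 67 (2021); arXiv:1811.01077.

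Robbins, H., "A Remark on Stirling's Formula," *Amer. Math. Monthly*, 62 (1955), 26–29.

Şen, A., "Performance Bounds on Optimal Fixed Prices," *Oper. Res. Letters*, 41 (2013), 530–534.

Yan, Q., "Mechanism Design via Correlation Gap," *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2011.

Zhao, W. and Y.-S. Zheng, "Optimal Dynamic Pricing for Perishable Assets with Nonhomogeneous Demand," *Management Sci.*, 46 (2000), 375–388.
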